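# Optimal Dependence on the Dimension for Model-free RL in Leader-Follower Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic general-sum Markov games in which a leader moves first at every step and a non-myopic follower responds. Rewards and transitions are linear in a $d$-dimensional feature map, and feedback is bandit. Ghosh (2023) proved that both players can achieve regret $\tilde O(\sqrt{d^3H^3T})$, where $H$ is the episode length and $T$ is the number of steps. We give a polynomial-time model-free algorithm with regret $\tilde O(\sqrt{dH^3T}+d^5H^5)$ for both players, with logarithmic dependence on the number of actions. The leading term is smaller by a factor of $d$, and its dependence on $d$ and $T$ is optimal. For tabular games the same algorithm has leading term $\tilde O(\sqrt{|\mathcal S||\mathcal A||\mathcal B|H^2T})$, and we prove a lower bound that matches it in all five parameters. The algorithm corrects its least-squares estimates against a short chain of holdout data streams. This gives dimension-free confidence widths even though the value estimates in a general-sum game need not converge.

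## 1 Introduction

In many sequential problems one party announces a decision and another reacts to it, as when a seller posts a price and a buyer chooses a quantity. Ghosh (2023) modelled this as an episodic linear MDP with two non-myopic players who have different rewards. Each player's regret is measured against its best response to the other's current policy. A soft-max version of LSVI-UCB (Jin et al., 2020) achieves regret $\tilde O(\sqrt{d^3H^3T})$ for both. That paper asks whether the dependence on $d$ and on $H$ can be improved.

Sharp analyses for a single agent, or for a zero-sum game, compare the estimated value function with one fixed function, the optimal value. A general-sum game offers no such reference. If the follower is nearly indifferent between two actions, a tiny change in its estimate can move the leader's value by order $H$. Existing analyses therefore take a union bound over all value functions that the algorithm might produce, which multiplies the confidence width by $d$. This leads to our question.

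> *Can a leader and a non-myopic follower both achieve regret proportional to $\sqrt{dT}$?*

**Our Contribution**: We answer this question in the model of Ghosh (2023), with the same information structure and the same two regrets.

- Both regrets are $\tilde O(\sqrt{dH^3T}+d^5H^5)$, where $\tilde O$ hides logarithms of $d,T,|\mathcal A|,|\mathcal B|$ and the inverse failure probability. For arbitrarily large finite action sets the leading term is still at most $\tilde O(d\sqrt{H^3T})$, with no dependence on their size (Theorem 1).
- For tabular general-sum games the leading term is $\tilde O(\sqrt{|\mathcal S||\mathcal A||\mathcal B|H^2T})$ (Theorem 2).
- A lower bound shows that the tabular rate is optimal in every parameter, and that the linear rate is optimal in $d$ and $T$ (Theorem 3).
- The algorithm is deterministic, runs in polynomial time, plays pure Markov policies, and changes them $\tilde O(dH)$ times.

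Two limitations remain. For general features, a factor $\sqrt H$ separates our upper and lower bounds. Because of the additive term, our bound improves on that of Ghosh (2023) only when the number $K=T/H$ of episodes exceeds roughly $d^7H^6$.

**Related Literature**: The closest work is Ghosh (2023), whose bound is the best we know of in the literature for this model. Zhong et al. (2021) treat myopic followers. For general-sum games with simultaneous moves, Cisneros-Velarde and Koyejo (2023) obtain regret $\tilde O(\sqrt{d^3H^5K})$ in the linear case. In the tabular case, Liu et al. (2021) need $\tilde O(H^4|\mathcal S|^2|\mathcal A||\mathcal B|/\epsilon^2)$ episodes.

The rate $\tilde O(d\sqrt{H^3K})$ is known for a single agent (He et al., 2023; Agarwal et al., 2023). Li et al. (2026) recently obtained it for zero-sum games, with additive term $\tilde O(d^6H^5)$ and arbitrary initial states. These results do not cover general-sum games, and our leading term is smaller than theirs when $d\gg H$. The matching lower bound $\Omega(d\sqrt{H^3K})$ of Zhou et al. (2021) uses exponentially many actions, so it is consistent with our result.

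For linear bandits with few actions, Auer (2002) and Chu et al. (2011) obtain regret $\tilde O(\sqrt{dT})$. They need the contexts to be independent of the noise. That fails here, since the leader chooses the follower's context in response to the follower's estimates.

Several of our tools come from earlier work.

- Protecting a holdout by limiting the number of bits it reveals is due to Dwork et al. (2015) and Blum and Hardt (2015).
- Updating a hypothesis only on queries that it answers badly appears in Roth and Roughgarden (2010) and Hardt and Rothblum (2010). Our update is that of the perceptron.
- We use uncertainty weights (He et al., 2022), determinant doubling (Abbasi-Yadkori et al., 2011) and parameter rounding (Xie et al., 2020; Zhong et al., 2021).
- The tabular bound uses the sandwich covariance (White, 1980) and the total-variance argument (Azar et al., 2017).

## 2 Leader-Follower MDP Game

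**The Model**: The state space $\mathcal S$ is standard Borel, and the action sets $\mathcal A$ and $\mathcal B$ are finite. There are $K$ episodes of $H$ steps, and $T=KH$. Every episode starts at a fixed state $x_1$. At step $h$ the leader sees $x_h$ and picks $a_h$. The follower then sees $(x_h,a_h)$ and picks $b_h$. Write $z_h=(x_h,a_h,b_h)$. Player $m\in\{l,f\}$ receives the deterministic reward $r_{m,h}(z_h)\in[-1,1]$, and $x_{h+1}\sim\mathbb P_h(\cdot|z_h)$.

**Policies and Value Functions**: A policy pair $\pi=(\pi_l,\pi_f)$ consists of distributions $\pi_{l,h}(\cdot|x)$ and $\pi_{f,h}(\cdot|x,a)$. Let $V^\pi_{m,h}(x)$ be the expected reward of player $m$ from step $h$ onward, given $x_h=x$. Let $\bar V^\pi_{f,h}(x,a)$ be the follower's value given also $a_h=a$. We write $\mathbb P_hV(z)=\int V\,d\mathbb P_h(\cdot|z)$.

**Information Structure**:

**Assumption 1.** Rewards and transitions are unknown. Both players observe the states, both actions and both rewards along the trajectories played.

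**Learning Metric**: Let $(\pi_l^k,\pi_f^k)$ be the pair played in episode $k$, and let $a_1^k$ be the leader's first action. The regrets are
$$\mathrm{Regret}_l(K)=\sum_{k=1}^K\Big(\max_{\pi_l}V_{l,1}^{\pi_l,\pi_f^k}(x_1)-V_{l,1}^{\pi_l^k,\pi_f^k}(x_1)\Big),$$
$$\mathrm{Regret}_f(K)=\sum_{k=1}^K\Big(\max_{\pi_f}\bar V_{f,1}^{\pi_l^k,\pi_f}(x_1,a_1^k)-\bar V_{f,1}^{\pi_l^k,\pi_f^k}(x_1,a_1^k)\Big).$$

**Leader-follower Linear MDP**:

**Assumption 2.** There is a known map $\phi$ into $\mathbb R^d$ with $\|\phi(z)\|_2\le1$ such that $\mathbb P_h(\cdot|z)=\phi(z)^\top\mu_h(\cdot)$ and $r_{m,h}(z)=\phi(z)^\top\theta_{m,h}$. The unknown vectors and signed measures satisfy $\|\theta_{m,h}\|_2\le\sqrt d$ and $\|\int V\,d\mu_h\|_2\le\sqrt d\,\|V\|_\infty$.

This is the normalization used in the proofs of Ghosh (2023). A game is *tabular* if $d=|\mathcal S||\mathcal A||\mathcal B|$ and $\phi(z)$ is the standard basis vector indexed by $z$.

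## 3 Proposed Algorithm

Fix a failure probability $p\in(0,1)$ and a sufficiently large absolute constant $C_0$. Set
$$\Xi=\lceil(2dT/p)^{C_0}\rceil,\qquad \iota=\log\Xi,\qquad \chi=2\iota+\min\{\log(|\mathcal A||\mathcal B|),\,3d\iota\},$$
$$L=16\sqrt\chi,\qquad N_0=\lceil50d^3H^2\iota^2\rceil,\qquad J=\lceil\log_2N_0\rceil+1,\qquad \beta=6(J+1)L,$$
$$R=8dH\sqrt\iota,\qquad \rho=\frac1{LN_0},\qquad \lambda=\frac1{4dH^2}.$$
Let $\mathrm{clip}_c$ be the projection onto $[-c,c]$. The *grid* is the set of multiples of $1/\Xi$ in $[-\Xi,\Xi]$. The operator $[\cdot]$ rounds each entry of a vector or matrix to the nearest grid point. All ties are broken in a fixed order.

The episodes are grouped into $n=\lceil K/(J+1)\rceil$ *rounds*. In round $t$, one pair $\pi^t$ is played $J+1$ times, giving trajectories $Z^{t,0},\dots,Z^{t,J}$. The sequence $(Z^{t,j})_t$ is *stream $j$*. Stream $0$ is the training data, and the others are holdouts. We write $x_h^t$, $z_h^t$ and $\phi_h^t=\phi(z_h^t)$ for the entries of $Z^{t,0}$.

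Samples with large uncertainty are down-weighted. Starting from $\Lambda_h^1=\lambda\mathbf I$, define
$$s_h^t(z)=\|\phi(z)\|_{(\Lambda_h^t)^{-1}},\qquad \omega_h^t(z)=\min\Big\{1,\frac{\rho}{2Hs_h^t(z)+Rs_h^t(z)^2}\Big\},\tag{1}$$
$$\Lambda_h^{t+1}=\Lambda_h^t+\omega_h^t(z_h^t)\,\phi_h^t(\phi_h^t)^\top,$$
with $\omega_h^t(z)=1$ when $\phi(z)=0$.

**Algorithm 1 (run by each player).** Set $u_1=\dots=u_J=0\in\mathbb R^n$. These vectors are shared by all calls to Algorithm 2 and are never reset. For $t=1,\dots,n$:

1. Call $t$ a *planning round* if $t=1$, or if some $\det\Lambda_h^t$ is more than twice its value at the last planning round. In any other round, keep the previous estimates and policies.
2. In a planning round, set $V^t_{m,H+1}=0$. For $h=H,\dots,1$, obtain $(w^t_{m,h},W^t_{m,h})$ from Algorithm 2 for $m=l,f$, and set
$$Q^t_{m,h}(z)=\mathrm{clip}_{H-h+1}\big(\phi(z)^\top w^t_{m,h}+2\Delta^t_{m,h}(z)\big),\qquad \Delta^t_{m,h}(z)=\beta\|W^t_{m,h}\phi(z)\|_2,$$
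$$\pi^t_{f,h}(x,a)=\arg\max_bQ^t_{f,h}(x,a,b),\qquad \pi^t_{l,h}(x)=\arg\max_aQ^t_{l,h}\big(x,a,\pi^t_{f,h}(x,a)\big).$$
Let $V^t_{m,h}(x)=Q^t_{m,h}(x,a,b)$ at $a=\pi^t_{l,h}(x)$ and $b=\pi^t_{f,h}(x,a)$.
3. Play the player's own part of $\pi^t$ for $J+1$ episodes, and update the matrices $\Lambda_h$.

**Algorithm 2 (the regression $(t,h,m)$).** Let $\Lambda=\Lambda_h^t$. For a trajectory $Z$, let $Y(Z)=r_{m,h}(z_h)+V^t_{m,h+1}(x_{h+1})$.

1. *Pilot estimate.* Set $\bar w=\big[\Lambda^{-1}\sum_{\tau<t}\omega_h^\tau(z_h^\tau)\phi_h^\tau\,Y(Z^{\tau,0})\big]$.
2. *Residuals.* For $\tau\le n$ define
$$G_\tau(Z)=\mathbf 1\{\tau<t\}\,\omega_h^\tau(z_h)\,\phi(z_h)\big(Y(Z)-\phi(z_h)^\top\bar w\big),\qquad g_\tau=G_\tau(Z^{\tau,0}).$$
Set $\Sigma=\Lambda+\sum_\tau g_\tau g_\tau^\top$ and $\Gamma=\Lambda^{-1}\Sigma\Lambda^{-1}$.
3. *Tests.* Let $\mathcal X_h^t=\{x_1\}\cup\{x_h^\tau:\tau<t\}$. List, in lexicographic order, the distinct vectors
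$$v_z=\Big[\frac{\Lambda^{-1}\phi(z)}{2\|\phi(z)\|_\Gamma}\Big],\qquad z\in\mathcal X_h^t\times\mathcal A\times\mathcal B,\quad\phi(z)\ne0.$$
Each listed vector $v$ defines a *test* $F=(F_\tau)_{\tau\le n}$ by $F_\tau=v^\top G_\tau$. Put $\mathbf f=(v^\top g_\tau)_{\tau\le n}\in\mathbb R^n$ and $y_j(F)=\sum_\tau F_\tau(Z^{\tau,j})$.
4. *Corrections.* For each *level* $j=1,\dots,J$, let
$$e_j(F)=y_j(F)-y_{j-1}(F)-\langle u_j,\mathbf f\rangle.$$
While some listed test has $|e_j(F)|>L$, take the first such test and make the *correction*
$$u_j\leftarrow u_j+L\,\mathrm{sign}(e_j(F))\,\mathbf f.$$
A level that has made $N_0$ corrections during the whole run makes no more.
5. *Output.* Let $\hat g=\sum_\tau\big(1+\sum_ju_{j,\tau}\big)g_\tau$, and let $\Gamma=U^\top U$ be the Cholesky factorization. Return
$$w=\big[\bar w+\Lambda^{-1}(\hat g-\lambda\bar w)\big],\qquad W=[U].$$

By Assumption 1 the two players compute identical quantities, so they need no communication or shared randomness. Both players' parameters are rounded before the policies are formed. The value functions therefore lie in a finite class, and the discontinuity of greedy policies causes no difficulty.

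There are at most $2dH^2\iota$ regressions (Lemma 7), at most $K|\mathcal A||\mathcal B|$ tests in each, and at most $JN_0$ corrections in total. The running time is thus polynomial in $d,H,K,|\mathcal A|,|\mathcal B|$ and $\log(1/p)$.

## 4 Analysis

### 4.1 Main Results

**Theorem 1.** Under Assumptions 1 and 2, there is an absolute constant $C$ such that, with probability at least $1-p$, Algorithm 1 satisfies
$$\mathrm{Regret}_m(K)\le C\iota^2\sqrt{\chi\,dH^3T}+C\chi\iota^6d^5H^5\qquad\text{for }m=l,f.$$

Here $\iota=O(\log(2dT/p))$, and $\chi$ is at most $\min\{d,\log(2|\mathcal A||\mathcal B|)\}$ times a factor $O(\iota)$. The leading term improves on Theorem 1 of Ghosh (2023) by a factor $d$ for polynomially many actions, and by at least $\sqrt d$ for any number of actions, up to logarithms.

**Theorem 2.** If the game is tabular, then with probability at least $1-p$ the same algorithm satisfies
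$$\mathrm{Regret}_m(K)\le C\iota^2\sqrt{\chi\,|\mathcal S||\mathcal A||\mathcal B|H^2T}+C\chi\iota^6d^5H^5\qquad\text{for }m=l,f.$$

**Theorem 3.** Let $S\ge1$ and $|\mathcal B|\ge2$, let $H\ge4$ be even, and let $K\ge HS|\mathcal A||\mathcal B|$. For every algorithm that controls both players, there is a tabular game with $S+2$ states in which
$$\mathbb E[\mathrm{Regret}_l(K)+\mathrm{Regret}_f(K)]\ge2^{-10}\sqrt{S|\mathcal A||\mathcal B|H^2T}.$$

Taking $|\mathcal A|=|\mathcal B|=2$ and padding the features with zeros gives the lower bound $\Omega(\sqrt{dH^2T})$ for every $d\ge12$.

### 4.2 Outline of the Proof

All lemmas below hold on one event of probability at least $1-p$, specified in the appendix. Let $V^{\dagger,t}_{m,h}$ be the value of player $m$'s best response to the other player's policy in $\pi^t$.

The leader's policy is pure, so its first action in round $t$ is $\pi^t_{l,1}(x_1)$. The regret of each episode is nonnegative, so we may assume that the last round is completed. For both players,
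$$\mathrm{Regret}_m(K)\le\underbrace{(J+1)\sum_t\big(V^{\dagger,t}_{m,1}-V^t_{m,1}\big)(x_1)}_{\mathcal T_{m,1}}+\underbrace{(J+1)\sum_t\big(V^t_{m,1}-V^{\pi^t}_{m,1}\big)(x_1)}_{\mathcal T_{m,2}}.\tag{2}$$

**Dimension-free Concentration**: The main step shows that the width $\Delta$ is valid at the tested states. Its multiplier $\beta$ is only polylogarithmic when there are polynomially many actions.

**Lemma 1.** For every regression $(t,h,m)$ and every $z\in\mathcal X_h^t\times\mathcal A\times\mathcal B$,
$$\big|\phi(z)^\top w^t_{m,h}-r_{m,h}(z)-\mathbb P_hV^t_{m,h+1}(z)\big|\le\Delta^t_{m,h}(z).\tag{3}$$

**Why Several Holdouts?**: A single holdout can detect overfitting in stream $0$. However, each correction reveals something about that holdout, and the later policies and value functions may then overfit it too.

The chain of holdouts controls this effect. For a fixed test, the difference $y_j-y_{j-1}$ has mean zero. Level $j$ can therefore make many corrections only if the run depends strongly on streams $j-1$ and $j$. Those streams affect the run only through the corrections at levels $j-1,\dots,J$. If $N_j$ is the number of corrections at level $j$, this argument gives
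$$N_j\le\tfrac18(N_{j-1}+N_j+\dots+N_J)\qquad(j\ge2).$$
The counts decay geometrically, so $N_J=0$. The run then coincides with a run that never reads stream $J$, and ordinary concentration applies to that stream.

**Regret for Leader and Follower**: A best response may visit states that were never tested. Linearity of the transitions shows that states violating (3) are unlikely under every action. This gives optimism.

**Lemma 2.** For all $t$ and $m$, we have $V^{\dagger,t}_{m,1}(x_1)\le V^t_{m,1}(x_1)$. In particular, $\mathcal T_{m,1}\le0$.

The second term is bounded by summing the widths along the policies played.

**Lemma 3.** For $m=l,f$, the term $\mathcal T_{m,2}$ is at most the bound in Theorem 1. In a tabular game it is at most the bound in Theorem 2.

Theorems 1 and 2 follow from (2) and Lemmas 2 and 3.

## 5 Equilibrium Learning

Call a pair an *$\epsilon$-equilibrium* if neither player can raise its value at $x_1$ by more than $\epsilon$ by changing its own policy. Ghosh (2023) obtains a correlated mixture of pairs with this property from $\tilde O(d^3H^4/\epsilon^2)$ episodes. We obtain a single pure pair.

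**Corollary 1.** Let $\epsilon\in(0,1]$. With probability at least $1-2p$, a pure Markov $\epsilon$-equilibrium can be found in polynomial time from $\tilde O(dH^4/\epsilon^2+d^5H^5/\epsilon)$ episodes. In a tabular game the first term improves to $\tilde O(|\mathcal S||\mathcal A||\mathcal B|H^3/\epsilon^2)$.

## 6 Conclusion and Future Work

For large $K$ and polynomially many actions, the regret in leader-follower linear MDPs grows as $\sqrt{dT}$, even with a non-myopic follower and unrelated rewards. In the tabular case we determined the rate in all parameters, up to logarithms.

This paper does not determine the exponent of $H$ for general features, and we have not optimized the additive term. The proof also uses that the initial state does not depend on earlier episodes. An adversary who chose initial states after seeing the holdout episodes would invalidate Lemma 11.

# Appendix

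**Notations**: $\mathbb E_t$ denotes expectation over a fresh trajectory drawn from $\pi^t$, with everything else held fixed. The last planning round up to and including $t$ is $\bar t$.

Within a regression $(t,h,m)$ we use the notation of Algorithm 2, together with
$$w^*=\theta_{m,h}+\int V^t_{m,h+1}\,d\mu_h,\qquad \eta_\tau=V^t_{m,h+1}(x^\tau_{h+1})-\mathbb P_hV^t_{m,h+1}(z_h^\tau).$$
Thus $\phi^\top w^*=r_{m,h}+\mathbb P_hV^t_{m,h+1}$ and $\sqrt\lambda\|w^*\|_2\le1$.

The grid has at most $\Xi^3$ points, and $V^t_{m,h}$ is determined by at most $4d^2$ grid numbers. It therefore lies in a deterministic class $\mathcal V_{m,h}$ of at most $\Xi^{12d^2}$ functions.

We use nine union bounds. Each fails with probability at most $\Xi^{-1/2}$, and $9\Xi^{-1/2}\le p$. The lemmas are asserted on the event that none of them fails. The concentration inequalities are stated in Appendix E.

## A Preliminary Results

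We first fix $C_0$. Follow the steps of Algorithm 2 in order. We have $\lambda\mathbf I\preceq\Lambda\preceq K\mathbf I$, and the unrounded pilot has norm at most $KH/\lambda$. Next, $\|G_\tau(Z)\|_2\le H+\|\bar w\|_2$. The unrounded test vectors have $\Sigma$-norm $1/2$, so their Euclidean norm is at most $\lambda^{-1/2}$. Each $u_j$ is a sum of at most $N_0$ vectors $\pm L\mathbf f$. Finally, $\chi\le5d\iota$.

Hence the numbers $d,H,K,J,R,1/\lambda,1/\rho$ and the norms of all vectors and matrices in Algorithm 2 are at most $(2dT\iota)^c$. Here $c$ is an absolute constant that does not depend on $C_0$. Choose $C_0$ so that $(2dT\iota)^c\le\Xi^{1/10}$, $\iota\ge30$ and $9\Xi^{-1/2}\le p$. Then
$$J+1\le\iota,\qquad 640d\iota\rho\le\frac1{4R},\qquad 2R\rho\le1,\qquad 100d^2\iota\rho\le1.\tag{4}$$

**Lemma 4 (rounding).** In every regression:

(a) Every listed $v$ has $\|v\|_\Sigma\le1$. Hence $\|v\|_\Lambda\le1$ and $\|\mathbf f\|_2\le1$.

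(b) For all $z$, we have $\frac12\|\phi(z)\|_\Gamma\le\|W\phi(z)\|_2\le2\|\phi(z)\|_\Gamma$.

(c) Rounding moves each of $\bar w$ and $w$ by at most $1$ in the $\Lambda$-norm.

*Proof.* Every argument of $[\cdot]$ lies within the range of the grid. Rounding therefore moves it by at most $d/\Xi\le\Xi^{-9/10}$ in Euclidean or Frobenius norm. Parts (a) and (c) follow from $\|\Lambda\|,\|\Sigma\|\le\Xi^{1/10}$. Part (b) follows from $\|\phi\|_\Gamma\ge\|\phi\|_{\Lambda^{-1}}\ge\|\phi\|_2/\sqrt K$. ∎

**Lemma 5 (coarse bounds).** In every regression:

(a) $\|\bar w-w^*\|_\Lambda\le R$.

(b) $|F_\tau(Z)|\le\rho$ for every test $F$, every $\tau$ and every trajectory $Z$.

(c) $s_h^t(z)\le\|\phi(z)\|_\Gamma\le4Hs_h^t(z)$ for all $z$.

*Proof.* (a) The unrounded pilot minus $w^*$ equals $\Lambda^{-1}\big(\sum_{\tau<t}\omega_h^\tau(z_h^\tau)\phi_h^\tau\eta_\tau-\lambda w^*\big)$. For each $h,m$ and each $V\in\mathcal V_{m,h+1}$, apply Lemma 15 with $\delta=\Xi^{-13d^2}$. The features are $\sqrt\omega\,\phi_h^\tau$, and the noise $\sqrt\omega\,(V(x^\tau_{h+1})-\mathbb P_hV(z_h^\tau))$ is $H$-sub-Gaussian. A union bound shows that the sum has squared $\Lambda^{-1}$-norm at most $27d^2H^2\iota$. Regularization and rounding each add at most $1$, so the total is at most $R$.

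(b) Let $\tau<t$, and write $s=s_h^\tau(z_h)$ and $\omega=\omega_h^\tau(z_h)$. Since $s\ge s_h^t(z_h)$, part (a) gives
$$|Y(Z)-\phi(z_h)^\top\bar w|\le2H+Rs.$$
By Lemma 4(a) and (1), $|F_\tau(Z)|\le\omega s(2H+Rs)\le\rho$.

(c) By (1), $\omega s^2\le\rho/R$. Hence $\omega(2H+Rs)^2\le8H^2+2R\rho\le9H^2$. This gives $\Lambda\preceq\Sigma\preceq16H^2\Lambda$. ∎

**Lemma 6 (Gram matrices).** Let $\Lambda=\Lambda_h^t$ and $\bar\Lambda=\lambda\mathbf I+\sum_{\tau<t}\mathbb E_\tau[\omega_h^\tau(z_h)\phi(z_h)\phi(z_h)^\top]$. Then
$$\|\Lambda^{-1/2}(\bar\Lambda-\Lambda)\Lambda^{-1/2}\|\le1/R.$$

*Proof.* For each $t,h$ and each grid vector $\xi$, apply Lemma 14(b) to
$$X_\tau=\min\{\omega_h^\tau(z_h^\tau)(\xi^\top\phi_h^\tau)^2,\ 4\rho/R\},\qquad\tau<t,$$
with $\varepsilon=1/(40R)$ and $I=4d\iota$, and take a union bound. Let $\bar X$ be the sum of the conditional means. By (4),
$$\Big|\sum_\tau X_\tau-\bar X\Big|\le\frac{\bar X}{40R}+\frac1{4R}.$$

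Suppose $\|\xi\|_\Lambda\le2$. Then $\omega_h^\tau(z)(\xi^\top\phi(z))^2\le4\rho/R$ for all $z$ and all $\tau<t$, so the truncation is inactive. Also $\sum_\tau X_\tau\le4$, which gives $\bar X\le5$. Hence $|\xi^\top(\bar\Lambda-\Lambda)\xi|\le1/(2R)$.

Any $\xi$ with $\|\xi\|_\Lambda=1$ rounds to such a grid vector. Rounding changes the quadratic form by at most $3K\lambda^{-1/2}d/\Xi\le1/(2R)$. ∎

**Lemma 7 (potential).** There are at most $dH\iota$ planning rounds, and $s_h^{\bar t}\le\sqrt2\,s_h^t$. With $\psi_h^t=\omega_h^t\,(s_h^t)^2$, we have $\sum_t\mathbb E_t[\psi_h^t(z_h)]\le6d\iota$ for every $h$. Moreover,
$$s_h^t=\sqrt{\psi_h^t}\ \text{ where }\omega_h^t=1,\qquad \min\{1,s_h^t\}\le\frac{2R}{\rho}\psi_h^t\ \text{ where }\omega_h^t<1.\tag{5}$$

*Proof.* The product $\prod_h\det\Lambda_h^t$ at least doubles between planning rounds. Their number is therefore at most $1+dH\log_2(K/\lambda)\le dH\iota$.

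The eigenvalues of $(\Lambda_h^{\bar t})^{-1}\Lambda_h^t$ are at least $1$, and their product is at most $2$. So $\Lambda_h^t\preceq2\Lambda_h^{\bar t}$.

Since $\psi_h^t\le1$ and $\det\Lambda_h^{t+1}=(1+\psi_h^t(z_h^t))\det\Lambda_h^t$, we have $\sum_t\psi_h^t(z_h^t)\le2d\log(2K/\lambda)\le d\iota$. Lemma 14(c) with $I=\iota$ and a union bound over $h$ gives the bound on the conditional means.

Where $\omega<1$, we have $\psi=\rho s/(2H+Rs)\ge\rho\min\{1,s\}/(2H+R)$. This proves (5). ∎

## B Regret for Leader

This section and the next use Lemma 1, which is proved in Appendix D.

### B.1 Base Results

Fix a planning round $t$. Let $E_h^t$ be the set of states $x$ at which (3) fails for some $m,a,b$, and let $E^t_{H+1}=\emptyset$. Lemma 1 says that $E_h^t\cap\mathcal X_h^t=\emptyset$.

**Lemma 8.** For all $h,m,z$, we have $2H\,\mathbb P_h(E^t_{h+1}|z)\le\Delta^t_{m,h}(z)$.

*Proof.* Let $h<H$. The set $E=E^t_{h+1}$ is determined by the rounded parameters at steps $h+1$ and $h+2$. It therefore belongs to a deterministic family of at most $\Xi^{24d^2}$ sets.

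For each $t,h$ and each member $E'$ of the family, apply Lemma 14(c) to $\mathbf 1\{x^\tau_{h+1}\in E'\}$, $\tau<t$. Condition on the history up to $z_h^\tau$, take $I=25d^2\iota$, and use a union bound. For $E'=E$ all the indicators vanish, so
$$\sum_{\tau<t}\mathbb P_h(E|z_h^\tau)\le100d^2\iota.$$

Let $\nu=\mu_h(E)$, so that $\|\nu\|_2\le\sqrt d$. By (1), $\omega_h^\tau s_h^\tau\le\rho/(2H)$. Hence
$$\mathbb P_h(E|z)=\phi(z)^\top(\Lambda_h^t)^{-1}\Big(\lambda\nu+\sum_{\tau<t}\omega_h^\tau(z_h^\tau)\phi_h^\tau\,\mathbb P_h(E|z_h^\tau)\Big)\le s_h^t(z)\Big(\sqrt{\lambda d}+\frac{100d^2\iota\rho}{2H}\Big)\le\frac{s_h^t(z)}H.$$
Lemmas 4(b) and 5(c) give $2s_h^t(z)\le4\|W^t_{m,h}\phi(z)\|_2\le\Delta^t_{m,h}(z)$. ∎

Let $Q^{\dagger,t}_{m,h}=r_{m,h}+\mathbb P_hV^{\dagger,t}_{m,h+1}$.

**Lemma 9.** Suppose that $V^t_{m,h+1}\ge V^{\dagger,t}_{m,h+1}$ outside $E^t_{h+1}$. Then $Q^t_{m,h}(x,a,b)\ge Q^{\dagger,t}_{m,h}(x,a,b)$ for all $x\notin E_h^t$ and all $a,b$.

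*Proof.* At such a point $z$, inequality (3), the hypothesis and Lemma 8 give
$$\phi^\top w^t_{m,h}+2\Delta^t_{m,h}\ \ge\ r_{m,h}+\mathbb P_hV^t_{m,h+1}+\Delta^t_{m,h}\ \ge\ Q^{\dagger,t}_{m,h}-2H\,\mathbb P_h(E^t_{h+1}|z)+\Delta^t_{m,h}\ \ge\ Q^{\dagger,t}_{m,h}.$$
Clipping preserves the inequality because $|Q^{\dagger,t}_{m,h}|\le H-h+1$. ∎

### B.2 Proof of Lemma 2 for the Leader

It suffices to consider planning rounds. We show by backward induction that $V^t_{l,h}\ge V^{\dagger,t}_{l,h}$ outside $E_h^t$. Both sides vanish at step $H+1$. For $x\notin E_h^t$, Lemma 9 gives
$$V^t_{l,h}(x)=\max_aQ^t_{l,h}\big(x,a,\pi^t_{f,h}(x,a)\big)\ge\max_aQ^{\dagger,t}_{l,h}\big(x,a,\pi^t_{f,h}(x,a)\big)=V^{\dagger,t}_{l,h}(x).$$
Since $x_1\notin E_1^t$, the claim follows. ∎

### B.3 Proof of Lemma 3

The argument applies to either player $m$. For any round $t$, define
$$\delta_h^t=Q^t_{m,h}-r_{m,h}-\mathbb P_hV^t_{m,h+1},\qquad \kappa_h^t=\min\{2H,3\Delta^t_{m,h}\},\qquad \mathcal G=\sum_{t,h}\mathbb E_t[\kappa_h^t(z_h)].$$

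The number $r_{m,h}+\mathbb P_hV^t_{m,h+1}$ lies in the clipping interval. Therefore
$$|\delta_h^t(z)|\le\kappa_h^t(z)+2H\,\mathbf 1\{x\in E_h^{\bar t}\}.$$
The second term vanishes at $x_1$ when $h=1$. For $h\ge2$, Lemma 8 bounds its expectation by $\mathbb E_t[\kappa^t_{h-1}(z_{h-1})]$. Hence
$$\sum_{t,h}\mathbb E_t|\delta_h^t(z_h)|\le2\mathcal G.\tag{6}$$

Under $\pi^t$ we have $V^t_{m,h}(x_h)=Q^t_{m,h}(z_h)$. Telescoping gives $(V^t_{m,1}-V^{\pi^t}_{m,1})(x_1)=\sum_h\mathbb E_t[\delta_h^t(z_h)]$. Thus $\mathcal T_{m,2}\le2(J+1)\mathcal G$.

**General features.** Lemmas 4(b), 5(c) and 7 give
$$\kappa_h^t\le36\beta H\min\{1,s_h^t\}.\tag{7}$$
By (5), Lemma 7 and the Cauchy–Schwarz inequality,
$$\mathcal G\le36\beta H^2\big(\sqrt{6dn\iota}+12Rd\iota/\rho\big).$$
Now substitute
$$n\le\frac K{J+1}+1,\qquad \beta=96(J+1)\sqrt\chi,\qquad \frac R\rho=O(\sqrt\chi\,d^4H^3\iota^{5/2}),\qquad J+1\le\iota.$$
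This gives the bound of Theorem 1.

**Tabular games.** Let $\sigma_h^t(z)^2$ be the variance of $V^t_{m,h+1}$ under $\mathbb P_h(\cdot|z)$. Consider a regression $(t,h,m)$. Its matrices $\Lambda$, $\Sigma$ and $\Gamma$ are diagonal.

Apply Lemma 14(b) with $\varepsilon=1$, range $4H^2$ and $I=13d^2\iota$, conditioning on the history up to $z_h^\tau$. A union bound over $t,h,m,z$ and $\mathcal V_{m,h+1}$ gives
$$\sum_{\tau<t:\,z_h^\tau=z}\omega_h^\tau(z)\,\eta_\tau^2\le2\Lambda_{zz}\sigma_h^t(z)^2+R^2.$$
The residual of such a sample is $\eta_\tau+w^*_z-\bar w_z$. By Lemma 5(a), $\Lambda_{zz}(w_z^*-\bar w_z)^2\le R^2$. Hence
$$\Sigma_{zz}\le\big(1+4\sigma_h^t(z)^2\big)\Lambda_{zz}+4R^2,\qquad\text{so}\qquad\|\phi(z)\|_\Gamma\le\big(1+2\sigma_h^t(z)\big)s_h^t(z)+2Rs_h^t(z)^2.$$

For a general round $t$, use this bound for $\bar t$ where $\omega_h^t=1$, and use (7) elsewhere. With Lemma 7 we get
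$$\kappa_h^t\le9\beta(1+2\sigma_h^t)\sqrt{\psi_h^t}+72\beta HR\,\psi_h^t/\rho.$$

Since $V^t_{m,H+1}=0$, shifting the index gives
$$\sum_h\mathbb E_t[\sigma_h^t(z_h)^2]\le\sum_h\mathbb E_t\big[V^t_{m,h}(x_h)^2-(\mathbb P_hV^t_{m,h+1}(z_h))^2\big]\le2H\sum_h\mathbb E_t\big[1+|\delta_h^t(z_h)|\big].$$
By (6), the sum of this quantity over $t$ is at most $2H^2n+4H\mathcal G$. The Cauchy–Schwarz inequality now yields
$$\mathcal G\le9\beta\sqrt{6dH\iota}\,\sqrt{18H^2n+32H\mathcal G}+432\beta H^2Rd\iota/\rho.$$
Solving for $\mathcal G$, and using $\beta\le R/\rho$, gives
$$\mathcal G=O\big(\beta\sqrt{dH^3n\iota}+\beta H^2Rd\iota/\rho\big).$$
The same substitutions as before give the bound of Theorem 2. ∎

## C Regret for Follower

Section B.3 covers $\mathcal T_{f,2}$, so it remains to prove Lemma 2 for $m=f$. Fix a planning round and use backward induction again. For $x\notin E_h^t$ and $a=\pi^t_{l,h}(x)$, Lemma 9 gives
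$$V^t_{f,h}(x)=\max_bQ^t_{f,h}(x,a,b)\ge\max_bQ^{\dagger,t}_{f,h}(x,a,b)=V^{\dagger,t}_{f,h}(x).$$
At $h=1$ and $x=x_1$, the right side equals $\max_{\pi_f}\bar V_{f,1}^{\pi_l^t,\pi_f}(x_1,a)$. This is the comparator in the follower's regret. ∎

## D Proof of Lemma 1

### D.1 Proof Outline

For a sequence $\Phi=(\Phi_\tau)_{\tau\le n}$ of functions of a trajectory, write
$$y_j(\Phi)=\sum_\tau\Phi_\tau(Z^{\tau,j}),\qquad \mathsf V(\Phi)=\sum_\tau\mathbb E_\tau[\Phi_\tau^2],\qquad \hat{\mathsf V}(\Phi)=\sum_\tau\Phi_\tau(Z^{\tau,0})^2.$$
An *$N$-aggregate* is a signed sum of $N$ tests from the run. The tests may repeat and may come from different regressions. By Lemma 5(b), an $N$-aggregate is bounded by $N\rho$.

Let $N_j\le N_0$ be the total number of corrections at level $j$. Let $\Phi^j$ be the sum of the tests used in those corrections, with the signs used there. The proof is organized around the inequality
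$$|y_j(\Phi)-y_{j-1}(\Phi)|\le\frac L4\mathsf V(\Phi)+\frac{8I}L.\tag{8}$$
Lemma 10 proves (8) with a large $I$ by counting parameters. Lemma 11 proves it with a second value of $I$ by counting corrections. Lemma 12 deduces that $N_J=0$, and Lemma 13 shows that stream $J$ is accurate.

### D.2 Formal Proof

**Lemma 10.** Let $\Phi$ be an $N$-aggregate with $1\le N\le N_0$. Then $\mathsf V(\Phi)\le2\hat{\mathsf V}(\Phi)+N$, and (8) holds with $I=N_0$ for every $j$.

*Proof.* Grouping the tests by regression gives
$$\Phi_\tau(Z)=\sum_i\mathbf 1\{\tau<t_i\}\,\omega^\tau_{h_i}(z_{h_i})\;\xi_i^\top\phi(z_{h_i})\,\big(r_{m_i,h_i}(z_{h_i})+V_i(x_{h_i+1})-\phi(z_{h_i})^\top\bar w_i\big).$$
By Lemma 7, after padding with zero terms, we may take exactly $\lfloor2dH^2\iota\rfloor$ terms.

In each term there are at most $\Xi$ choices of $(t_i,h_i,m_i)$, at most $\Xi^{12d^2}$ choices of $V_i$, and at most $\Xi^{3d}$ choices of $\bar w_i$. The vector $\xi_i$ is a signed sum of at most $N_0$ grid vectors, so it has at most $\Xi^{4d}$ possible values. The total number of parameter choices is at most $\exp(40d^3H^2\iota^2)$.

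Fix the parameters and $N$, and clip $\Phi_\tau$ to $[-N\rho,N\rho]$. The resulting function is determined before round $\tau$. Given the past, the trajectories of round $\tau$ are independent draws from $\pi^\tau$. Lemma 14(c) with $I=N_0$ gives
$$\mathsf V(\Phi)\le2\hat{\mathsf V}(\Phi)+4N^2\rho^2N_0\le2\hat{\mathsf V}(\Phi)+N.$$

The difference $\Phi_\tau(Z^{\tau,j})-\Phi_\tau(Z^{\tau,j-1})$ has conditional mean zero. Its absolute value is at most $2N\rho\le2/L$, and its conditional variance is at most $2\mathbb E_\tau[\Phi_\tau^2]$. Lemma 14(a) with $\gamma=L/8$ gives (8).

For each of the two inequalities, take a union bound over the parameters, $N$ and $j$. For an actual aggregate the clipping is inactive. ∎

For the next lemmas we realize the trajectories as $Z^{\tau,j}=\Psi(\pi^\tau,\zeta^{\tau,j})$. The seeds $\zeta^{\tau,j}$ are independent and uniform on $[0,1]$, and $\Psi(\pi,\cdot)$ is a measurable sampler for the trajectory law of $\pi$. Such samplers exist because $\mathcal S$ is standard Borel. Only finitely many pairs $\pi$ can occur, because all parameters are rounded.

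**Lemma 11.** If $j\ge2$ and $N_j\ge1$, then $\Phi^j$ satisfies (8) with $I=\chi\sum_{i=j-1}^JN_i$.

*Proof.* The *record* of a correction consists of its regression $(t,h,m)$, its level, the position of its test in the list, and its sign. The number of possible records is at most
$$4KHJ\min\{K|\mathcal A||\mathcal B|,\ \Xi^{3d}\}\le e^\chi/\Xi.\tag{9}$$

Fix $j\ge2$ and a deterministic sequence of $q\ge1$ records. Define a *replay* of the algorithm that uses only the seeds of streams $0,\dots,j-2$:

- Levels $1,\dots,j-2$ run as in Algorithm 2. They read only these streams.
- Levels $j-1,\dots,J$ make the corrections prescribed by the records. A record is ignored if it names a nonexistent test or a lower level, or if it would exceed the cap $N_0$.
- All other steps are unchanged. They use only stream $0$ and the vectors $u_i$.

A prescribed correction needs only the vector $\mathbf f$, which comes from stream $0$. So the replay is well defined.

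Condition on the seeds of streams $0,\dots,j-2$. The replay's policies $\tilde\pi^\tau$ and its level-$j$ aggregate $\tilde\Phi$ are now fixed. The trajectories $\Psi(\tilde\pi^\tau,\zeta^{\tau,i})$, for $\tau\le n$ and $i\in\{j-1,j\}$, are independent, and each has the law of its policy $\tilde\pi^\tau$.

Clip $\tilde\Phi$ to $[-1/L,1/L]$. Apply Lemma 14(a) as in Lemma 10, with $\gamma=L/8$ and $I=q\chi$. This gives (8) for these trajectories and policies, except with probability $2e^{-q\chi}$. By (9), a union bound over $j$, $q$ and all record sequences fails with probability at most
$$2J\sum_{q\ge1}\Xi^{-q}\le\Xi^{-1/2}.$$

Now take the sequence of records that the actual run produces at levels $j-1,\dots,J$. Its length is $q=\sum_{i\ge j-1}N_i$. By induction over the steps of the algorithm, the replay for this sequence has the same policies, tests and corrections as the actual run. Its trajectories and aggregate are therefore the actual ones. The clipping is inactive because $N_j\rho\le1/L$. ∎

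**Lemma 12.** We have $N_j<N_0$ for every $j\ge1$, and $N_J=0$.

*Proof.* Fix a level with $N=N_j\ge1$. Let its $i$-th correction use the test $F^i$, with vector $\mathbf f^i$ and sign $\varsigma_i$. Put $c_i=\sum_{i'\le i}\varsigma_{i'}\mathbf f^{i'}$. Just before this correction we have $u_j=Lc_{i-1}$. Since $\|\mathbf f^i\|_2\le1$,
$$\varsigma_i\big(y_j(F^i)-y_{j-1}(F^i)\big)>L+L\varsigma_i\langle c_{i-1},\mathbf f^i\rangle\ge\frac L2\big(1+\|c_i\|_2^2-\|c_{i-1}\|_2^2\big).$$
Sum over $i$, and note that $\|c_N\|_2^2=\hat{\mathsf V}(\Phi^j)$. This gives
$$y_j(\Phi^j)-y_{j-1}(\Phi^j)>\frac L2\big(N+\hat{\mathsf V}(\Phi^j)\big).$$

If (8) holds for $\Phi^j$ with some $I$, Lemma 10 bounds the left side by $\frac L2\hat{\mathsf V}(\Phi^j)+\frac L4N+\frac{8I}L$. Therefore
$$N_j<\frac{32I}{L^2}=\frac I{8\chi}.$$

Taking $I=N_0$ shows that $N_j<N_0$. Lemma 11 gives $N_j\le\frac18\sum_{i\ge j-1}N_i$ for $j\ge2$. Both statements are trivial when $N_j=0$.

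Let $M=\max_{1\le j\le J}2^jN_j$. For $j\ge2$,
$$2^jN_j\le\frac{2^j}8\sum_{i\ge j-1}2^{-i}M\le\frac M2.$$
Hence $M=2N_1<2N_0$, and so $N_J<2^{1-J}N_0\le1$. ∎

**Lemma 13.** Every test $F$ satisfies $\big|y_J(F)-\sum_\tau\mathbb E_\tau[F_\tau]\big|\le L$.

*Proof.* Consider the run in which level $J$ is omitted. It depends only on the seeds of streams $0,\dots,J-1$. Condition on these seeds. The policies and tests of this run are then fixed, and by (9) there are at most $e^\chi/\Xi$ tests.

Clip each test to $[-\rho,\rho]$, and generate stream $J$ from these policies. Lemma 14(a) with $\gamma=\sqrt\chi$ and $I=\chi$, together with a union bound, bounds every deviation by $\sqrt\chi\,(\mathsf V(F)+1)$.

Since $N_J=0$, this run coincides with the actual run. The clipping is inactive by Lemma 5(b). Lemma 10 with $N=1$ gives $\mathsf V(F)\le3$, and $4\sqrt\chi\le L$. ∎

*Proof of Lemma 1.* Fix a regression and a tested point $z$. The claim is trivial if $\phi(z)=0$, so assume $\phi(z)\neq0$. Let $F$ be the test of $v_z$, and put
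$$\bar g=\sum_\tau\mathbb E_\tau[G_\tau]=(\bar\Lambda-\lambda\mathbf I)(w^*-\bar w).$$

By Lemma 12 no level reaches its cap. So $|e_j(F)|\le L$ for every $j$ at the end of step 4. The differences telescope:
$$v_z^\top\hat g=y_0(F)+\sum_j\langle u_j,\mathbf f\rangle=y_J(F)-\sum_je_j(F).$$
Lemma 13 then gives $|v_z^\top(\hat g-\bar g)|\le(J+1)L$. Undoing the rounding of $v_z$ changes the left side by at most $(d/\Xi)\|\hat g-\bar g\|_2\le1$. Hence
$$|\phi(z)^\top\Lambda^{-1}(\hat g-\bar g)|\le2\big((J+1)L+1\big)\|\phi(z)\|_\Gamma.$$

The unrounded output $w'=\bar w+\Lambda^{-1}(\hat g-\lambda\bar w)$ satisfies the identity
$$\Lambda(w'-w^*)=(\hat g-\bar g)+(\bar\Lambda-\Lambda)(w^*-\bar w)-\lambda w^*.$$
The second term has $\Lambda^{-1}$-norm at most $1$, by Lemmas 5(a) and 6. The third has $\Lambda^{-1}$-norm at most $\sqrt\lambda\|w^*\|_2\le1$. By Lemma 4(c), $\|w-w'\|_\Lambda\le1$. Since $\|\phi\|_{\Lambda^{-1}}\le\|\phi\|_\Gamma$, we conclude that
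$$|\phi(z)^\top(w-w^*)|\le\big(2(J+1)L+5\big)\|\phi(z)\|_\Gamma\le\frac\beta2\|\phi(z)\|_\Gamma\le\beta\|W\phi(z)\|_2.$$
This is (3). ∎

## E Supporting Results

The first result is a standard form of Freedman's inequality.

**Lemma 14.** Let $X_1,\dots,X_n$ be adapted, with conditional means $\bar X_i$ and conditional variances $\sigma_i^2$. Fix $I>0$. Each of the following holds with probability at least $1-2e^{-I}$.

(a) If $|X_i-\bar X_i|\le c$ and $0<\gamma\le1/c$, then $|\sum_i(X_i-\bar X_i)|\le\gamma\sum_i\sigma_i^2+I/\gamma$.

(b) If $X_i\in[0,c]$ and $0<\varepsilon\le1$, then $|\sum_i(X_i-\bar X_i)|\le\varepsilon\sum_i\bar X_i+cI/\varepsilon$.

(c) If $X_i\in[0,c]$, then $\sum_i\bar X_i\le2\sum_iX_i+4cI$.

*Proof.* Since $e^x\le1+x+x^2$ for $x\le1$, the two processes $\exp\big(\pm\gamma\sum_i(X_i-\bar X_i)-\gamma^2\sum_i\sigma_i^2\big)$ are supermartingales. Markov's inequality gives (a). For (b), take $\gamma=\varepsilon/c$ and use $\sigma_i^2\le c\bar X_i$. For (c), take $\varepsilon=1/2$. ∎

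**Lemma 15 (Abbasi-Yadkori et al., 2011, Theorem 1).** Let $\varphi_i\in\mathbb R^d$ be predictable, and let $\eta_i$ be adapted and conditionally $\sigma$-sub-Gaussian. Let $\Lambda_t=\lambda\mathbf I+\sum_{i<t}\varphi_i\varphi_i^\top$. With probability at least $1-\delta$, for all $t$,
$$\Big\|\sum_{i<t}\varphi_i\eta_i\Big\|^2_{\Lambda_t^{-1}}\le2\sigma^2\log\frac{(\det\Lambda_t)^{1/2}}{\lambda^{d/2}\,\delta}.$$

## F Proof of Theorem 3

We use the usual change-of-measure method for episodic MDPs (see Domingues et al., 2021). The game hides one follower action for each step, state and leader action.

**The game.** There are $S$ ordinary states, one of which is $x_1$, and two absorbing states $+$ and $-$. Set
$$\varepsilon=\tfrac1{16}\sqrt{HS|\mathcal A||\mathcal B|/K}\le\tfrac1{16}.$$
A *cell* is a triple $(h,x,a)$ with $h\le H/2$ and $x$ ordinary. For each cell, draw an action $b_h^*(x,a)$ independently and uniformly from $\mathcal B$.

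When $b$ is played in a cell, the next state is a uniformly random ordinary state with probability $1-1/H$. It is $\pm$ with probability
$$\frac1{2H}\big(1\mp\varepsilon\mathbf 1\{b=b_h^*(x,a)\}\big).$$
At steps $h>H/2$ the state does not change, and the leader receives $\pm1$ in state $\pm$. All other leader rewards are zero, and $r_{f,h}=-r_{l,h}$.

**The regret.** Playing the hidden action in a cell contributes $-\varepsilon/2$ to the leader's value. Every other action contributes $0$. The probability $\Pr(x_h=x)$ of an ordinary state does not depend on the policies, and it is at least $1/(2S)$ for $2\le h\le H/2$.

Averaged over $a_1^k$, the sum of the two regrets in episode $k$ is therefore
$$\frac\varepsilon2\sum_{h\le H/2}\sum_x\Pr(x_h=x)\max_a\big(1-\pi^k_{f,h}(b_h^*(x,a)|x,a)\big)\ \ge\ \frac\varepsilon4\sum_{h=2}^{H/2}(1-\alpha_h^k).\tag{10}$$
Here $\alpha_h^k$ is the average of $\pi^k_{f,h}(b_h^*(x,a)|x,a)$ over the $S|\mathcal A|$ cells of step $h$.

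**The information bound.** Let $n_0=8K/(S|\mathcal A|)$. In every run, at most one eighth of the cells of step $h$ are visited more than $n_0$ times.

Fix a cell and the hidden actions of all other cells. Let $\mathbb Q_0$ be the law of the run when this cell has no bias. Let $\mathbb Q_b$ be the law when its hidden action is $b$, but the bias acts only during the first $\lfloor n_0\rfloor$ visits to the cell. The true law with hidden action $b$ agrees with $\mathbb Q_b$ on the event that the cell is visited at most $n_0$ times.

One biased transition contributes Kullback–Leibler divergence $\frac1{2H}\log\frac1{1-\varepsilon^2}\le\varepsilon^2/H$. By the chain rule,
$$\sum_b\mathrm{KL}(\mathbb Q_0,\mathbb Q_b)\le n_0\varepsilon^2/H=|\mathcal B|/32.$$
Pinsker's and Jensen's inequalities give
$$\frac1{|\mathcal B|}\sum_b\mathbb E_{\mathbb Q_b}\big[\pi^k_{f,h}(b|x,a)\big]\le\frac1{|\mathcal B|}+\frac18\le\frac58.$$

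Adding the cells that are visited more than $n_0$ times gives $\mathbb E[\alpha_h^k]\le3/4$. By (10) and $H/2-1\ge H/4$, the expected sum of the regrets is at least
$$KH\varepsilon/64=2^{-10}\sqrt{S|\mathcal A||\mathcal B|H^3K}.$$
Some fixed choice of the hidden actions attains at least this average. ∎

## G Proof of Corollary 1

Run Algorithm 1 with $K$ large enough that the bound in Theorem 1, or in Theorem 2 for a tabular game, is at most $K\epsilon/4$. Define
$$D^t=\sum_{m\in\{l,f\}}\big(V^t_{m,1}-V^{\pi^t}_{m,1}\big)(x_1).$$
By Lemma 2, each summand is at least the corresponding player's best gain from deviating, which is nonnegative. So $\pi^t$ is a $D^t$-equilibrium. By Lemma 3, some planning round has $D^t\le\epsilon/2$.

There are at most $dH\iota$ planning rounds. Play the pair of each for $\lceil128H^2\iota/\epsilon^2\rceil$ further episodes. By Hoeffding's inequality, with probability at least $1-p$, every value $V^{\pi^t}_{m,1}(x_1)$ is estimated within $\epsilon/8$. Every $D^t$ is then estimated within $\epsilon/4$, so the pair with the smallest estimate has $D^t\le\epsilon$. This step uses $\tilde O(dH^3/\epsilon^2)$ episodes, which is within both stated bounds. ∎
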